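# Cooperative Access over Many Hops: Work-Conserving Cognitive Relaying Can Have Exponential Delay, and Randomized Idling Makes It Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative access when the packets of a primary user (PU) cross a chain of half-duplex secondary users (SUs), each of which transmits only in slots that its predecessor leaves free. Arrivals are Bernoulli, outages are independent, and only consecutive links conflict. The work-conserving policy, in which a backlogged relay uses every free slot, sustains the maximum throughput. We show that, when the SUs have no traffic of their own, its delay scales badly with the number $n$ of hops. For identical lossy links and every positive load below capacity, the average delay is of order at least $n^{3/2}/\log n$ and at most $n^3\log n$. Arbitrarily close to any such chain there is a periodic chain whose average delay is exponential in $n$ for infinitely many $n$. A randomized policy that deliberately wastes slots removes the effect. For all link qualities and every load a fixed margin below capacity, its average delay is $O(n)$, which is the optimal order.

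## I. Introduction

A cognitive relay forwards the packets of a PU in slots where the PU is silent, so the PU never has to yield the channel. The resulting gains in stable throughput and delay have been studied mainly for networks in which one node transmits at a time [3]–[5]. It is natural to ask whether these gains survive on a long route.

The closest work to ours is that of Ashour, El-Sherif, ElBatt and Mohamed [1], continued in [2]. In their two-hop network, the SU tosses a coin in each free slot to choose a queue, and the slot is lost if that queue is empty. They prove that tuning the coin recovers the throughput region of work-conserving cooperation. They regard the lost slots as the price of a tractable delay analysis. We show that on a long route the comparison reverses, and that wasting slots can reduce the delay by an exponential factor.

Several related effects are known. Back-pressure builds up queues along a line [6], [7], and tandems with correlated service times have delay of order $n\log n$ [8]. Work-conserving rules can be unstable when routes create feedback [9], [10], and can produce exponential queues under adversarial traffic on many routes [11]. Regulators have been used to smooth relayed traffic under maximal scheduling [12]. Linear delay is known for policies that do not impose the cognitive priority [13]. Static link priorities are studied in [14], and the mirror image of our rule, in which a node yields to its successor, in [15]. Our network has one Bernoulli flow and no feedback. To our knowledge, its delay scaling over lossy links has not been determined before.

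Our contributions are the following.

1. **Exponential delay.** We give an explicit condition on periodic link qualities under which the work-conserving delay is exponential in $n$ for infinitely many $n$. The condition can be met at any load, with links that are arbitrarily close to identical.
2. **Superlinear delay on identical links.** On identical lossy links, at every positive load below capacity, the work-conserving delay is $\Omega(n^{3/2}/\log n)$ and $O(n^3\log n)$.
3. **Linear delay by randomization.** Locally computed access probabilities give delay $O(n)$ for arbitrary links, at any load a fixed margin below capacity. This bound extends to SUs with their own traffic. The two lower bounds concern SUs without such traffic.

Section II defines the model, and Section III determines the stable throughput. Section IV proves the delay bounds. Section V evaluates two examples, and Section VI concludes.

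## II. System Model

Node $1$ is the PU, nodes $2,\dots,n$ are SUs, and node $n+1$ is the destination, with $n\ge2$. Link $i$ joins node $i$ to node $i+1$. Time is slotted and sensing is perfect. Consecutive links cannot be used in the same slot, and there are no other conflicts. For $n=2$ this is the network of [1] without the direct link.

### A. Queueing Model

Let $A(t)$ indicate an arrival at the PU, and let $\xi_i(t)$ indicate that link $i$ is not in outage. These are independent Bernoulli variables with means $\lambda>0$ and $f_i\in(0,1]$. Transmitters do not know the outages in advance.

Let $X_i(t)$ indicate that node $i$ transmits, and put $\eta_i=\xi_iX_i$ and $\eta_0=A$. Buffers are infinite and failed packets are retransmitted, so

$$Q_i(t+1)=Q_i(t)-\eta_i(t)+\eta_{i-1}(t).$$

We write

$$N_i(t)=\sum_{s<t}\eta_i(s),\qquad B_i=Q_1+\dots+Q_i,\qquad \rho_i=\lambda/f_i,\qquad \rho_0=0,$$

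and $V(s,t)=V(t)-V(s)$ for any process $V$. Stability means positive recurrence. By Little's law, the average delay is $D_n=\mathbf E[B_n]/\lambda$ in steady state. Finally, let

$$\lambda^*=\min_{2\le i\le n}\frac{f_{i-1}f_i}{f_{i-1}+f_i}.$$

### B. Cooperation Strategy

The PU transmits whenever it has a packet. A backlogged SU $i$ whose predecessor is silent transmits with probability $b_i$. Thus

$$X_i(t)=c_i(t)\,(1-X_{i-1}(t))\,\mathbf 1[Q_i(t)>0],$$

where $X_0=0$, $b_1=1$, and the $c_i(t)$ are independent Bernoulli variables with means $b_i$. We compare two policies.

* The **work-conserving policy** $\mathsf W$ has $b_i=1$ for all $i$.
* The **randomized policy** $\mathsf R(\mu)$, for $0<\mu\le\lambda^*$, has
$$b_i=\frac{r_i}{1-r_{i-1}}\quad(i\ge2),\qquad r_i=\mu/f_i .$$

The second policy applies the coin of [1] at every hop, with the SUs' own queues empty. Under both policies, the first $i$ nodes are unaffected by the later ones.

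## III. Stable Throughput Region

Our upper bounds follow successive busy periods backward in time, as in the last-passage analysis of tandem queues [16].

Start with empty queues and fix a time $t$. Put $t_n=t$ and

$$t_{i-1}=\max\{s\le t_i:Q_i(s)=0\},\qquad i=n,\dots,1 .$$

*Leg* $i$ consists of the slots in $[t_{i-1},t_i)$ and has length $\tau_i$. Let $T=t-t_0$. Since $N_i(t_{i-1})=N_{i-1}(t_{i-1})$, induction gives

$$N_i(t_i)\ge N_i(t_{i-1})\ge N_0(t_0),\qquad\text{and hence}\qquad B_n(t)\le T. \tag{1}$$

For $i\ge2$, node $i$ receives a packet in the first slot of leg $i$ and is backlogged in the others. Therefore

$$U_i:=(1-X_{i-1})\mathbf 1[Q_i=0]=0\quad\text{throughout leg } i. \tag{2}$$

Define $M_0(t)=N_0(t)-\lambda t$ and, for $i\ge1$,

$$M_i(t)=\sum_{s<t}(\eta_i-f_iX_i)(s),\qquad M_i'(t)=\sum_{s<t}\big(\eta_i-f_ib_i(1-X_{i-1})\mathbf 1[Q_i>0]\big)(s).$$

These are martingales with increments in $[-1,1]$. Let $S_i$ be the sum of the absolute changes over leg $i$ of $M_0,M_{i-2},M_{i-1},M'_{i-1},M'_i$, omitting those that are undefined. Put $S=\sum_iS_i$.

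**Proposition 1.** Suppose that, for some $\kappa\ge1$, every sample path satisfies $T\le\kappa(1+S)$ at every $t$. Then the system is stable. With $\alpha=1/(400\kappa^2)$, its steady state satisfies

$$\mathbf P[B_n\ge x]\le(64/\alpha)^ne^{-\alpha x},\qquad \mathbf E[B_n]=O\big(n\kappa^2\log(2\kappa)\big).$$

*Proof.* Fix deterministic leg lengths with sum $\tau\ge2\kappa$. If the backward path has these lengths, then $S\ge\tau/(2\kappa)$.

For fixed legs, $S$ is the maximum of at most $32^n$ signed sums. Each is a sum of $\tau$ martingale differences bounded by $5$. By Azuma's inequality, these leg lengths occur with probability at most $32^ne^{-2\alpha\tau}$. Summing over all leg lengths gives, for $x\ge2\kappa$,

$$\mathbf P[T\ge x]\le32^ne^{-\alpha x}(1-e^{-\alpha})^{-n}\le(64/\alpha)^ne^{-\alpha x}.$$

For $x<2\kappa$, the last expression exceeds one.

By (1), $B_n(t)$ obeys this bound uniformly in $t$. The empty state is reachable from every state and has a self-loop. The chain is therefore positive recurrent and converges to its steady state, which inherits the bound. Integrating the bound gives the mean. ∎

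**Theorem 2.** No policy is stable for $\lambda>\lambda^*$. For $\lambda<\lambda^*$, the policy $\mathsf W$ is stable and $D_n\le e^{Cn}$, where $C$ depends only on $\lambda$ and $\lambda^*$.

*Proof.* In a stable system, link $i$ is used in a fraction $\rho_i$ of the slots. Hence $\rho_{i-1}+\rho_i\le1$ for all $i$, which says that $\lambda\le\lambda^*$.

Now let $\delta=1-\lambda/\lambda^*>0$ and $T_i=t_i-t_0$. Under $\mathsf W$, (2) says that $X_{i-1}+X_i=1$ throughout leg $i\ge2$. Since every $f_j\ge\lambda$,

$$\tau_i\le\frac{N_{i-1}(t_{i-1},t_i)}{f_{i-1}}+\frac{N_i(t_{i-1},t_i)}{f_i}+\frac{S}{\lambda}.$$

By (1), both counts are at most $N_0(t_0,t_i)\le\lambda T_i+S$. Thus $\tau_i\le(1-\delta)T_i+2S/\lambda$.

On leg $1$, the PU transmits in all slots but the first, so the same bound holds with $1$ added. Consequently $\delta T_i\le T_{i-1}+2(1+S)/\lambda$ for all $i$. Proposition 1 applies with $\kappa=2n\delta^{-n}/\lambda$. ∎

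Theorem 3 below shows that $\mathsf R(\mu)$ is stable for $\lambda<\mu$. As in the two-hop case [1], the randomized policies together sustain every rate $\lambda<\lambda^*$.

## IV. Average Delay Characterization

Every hop takes at least one slot, so $D_n\ge n$ under any policy.

### A. The Randomized Policy

**Theorem 3.** Let $\lambda<\mu\le\lambda^*$, $\theta=1-\mu/\lambda^*$ and $m=\min(n,1/\theta)$, with $1/0=\infty$. Then $\mathsf R(\mu)$ is stable and

$$D_n\le C\,n\,m^2\log(2m),$$

where $C$ depends only on $\lambda$ and $\mu$. If $\theta>0$, then

$$D_n\le C'n,\qquad \mathbf P[B_n\ge C'n+x]\le e^{-x/C'}\quad(x\ge0),$$

where $C'$ depends only on $\lambda$, $\mu$ and a positive lower bound on $\theta$.

*Proof.* We show that the backlogs $q_i=Q_i(t_i)$ contract along the backward path. Since $r_{i-1}+r_i\le1-\theta$, we have

$$1-r_{i-1}\ge r_i\ge\mu\quad(i\ge2),\qquad r_{i-2}\le(1-\theta)(1-r_{i-1})\quad(i\ge3). \tag{3}$$

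For $i\ge2$, define

$$Z_i=(1-r_{i-1})N_i+r_{i-1}N_{i-1}=N_i+r_{i-1}Q_i .$$

The choice of $b_i$ gives $(1-r_{i-1})f_ib_i=r_{i-1}f_{i-1}=\mu$. Hence

$$Z_i(t)=\mu\sum_{s<t}(1-U_i(s))+(1-r_{i-1})M_i'(t)+r_{i-1}M_{i-1}(t).$$

By (2),

$$Z_i(t_{i-1},t_i)\ge\mu\tau_i-S_i. \tag{4}$$

For $i\ge3$, we also have $Z_{i-1}(t_{i-1},t_i)\le\mu\tau_i+S_i$. So the quantity

$$Z_{i-1}-Z_i=r_{i-2}Q_{i-1}+(1-r_{i-1})Q_i$$

grows by at most $2S_i$ over leg $i$. It starts at $r_{i-2}q_{i-1}$, and its final value is at least $(1-r_{i-1})q_i$. By (3),

$$q_i\le(1-\theta)q_{i-1}+2S_i/\mu,\qquad i\ge3. \tag{5}$$

On leg $1$, since $f_1\ge\mu$,

$$N_1(t_0,t_1)\ge\mu\tau_1-1-S_1, \tag{6}$$

and therefore $q_1\le1+2S_1$. On leg $2$, the quantity $N_0-Z_2=Q_1+(1-r_1)Q_2$ starts at $q_1$ and grows by at most $2S_2$. Thus $q_2\le(1+2S_1+2S_2)/\mu$. Together with (5), this yields

$$\sum_{i=2}^nq_i\le m(1+2S)/\mu .$$

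Since $Z_i(t_{i-1})=N_{i-1}(t_{i-1})$, inequality (4) gives

$$N_i(t_i)\ge N_{i-1}(t_{i-1})+\mu\tau_i-S_i-q_i .$$

Sum over $i\ge2$, add (6), and use $N_n(t)\le N_0(t_0)+\lambda T+S$. The result is

$$(\mu-\lambda)T\le1+2S+\sum_{i\ge2}q_i\le4m(1+S)/\mu .$$

Proposition 1 with $\kappa=4m/(\mu(\mu-\lambda))$ proves all the claims. ∎

The result extends to SUs with their own data. Suppose that SU $i$ receives an independent Bernoulli stream of rate $\lambda_i^s$, whose packets leave the network after crossing link $i$. Put $\lambda_1^s=0$ and $\hat\rho_i=(\lambda+\lambda_i^s)/f_i$. As before, $\hat\rho_{i-1}+\hat\rho_i\le1$ is necessary for stability.

**Proposition 4.** Suppose that $\hat\rho_{i-1}+\hat\rho_i\le1-\delta$ for $2\le i\le n$, where $\delta>0$. Then a randomized policy stabilizes all queues, gives PU delay $O(n)$, and gives SU $i$ an average own backlog $O(i)$. The constants depend only on $\lambda$ and $\delta$.

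*Proof.* Put $\epsilon=\delta\lambda/4$, $h_i=(\lambda_i^s+\epsilon)/\lambda$ and $a_i=h_i/(1+h_i)$. Whenever $X_i=1$, let SU $i$ serve its own queue with probability $a_i$, sending a dummy packet if that queue is empty. Otherwise it serves the relay queue.

The relay queues then follow our model with $f_i$ replaced by $f_i(1-a_i)$ for $i\ge2$. The loads of consecutive links sum to at most $1-\delta/2$. We apply Theorem 3 to this chain with $\mu=\lambda/(1-\delta/4)$, for which $\theta\ge\delta/4$.

Let $L_i$ count the successful own-queue slots, including dummies. Then $L_i-h_iN_i$ is a martingale, and $N_i(s,t)\ge N_0(s,t)-B_i(t)$. By Lindley's recursion, the own backlog at time $t$ is at most

$$1+h_iB_i(t)+\max_{s\le t}\,[M(s,t)-\epsilon(t-s)],$$

where $M$ is a martingale whose increments are bounded in terms of $\lambda$. Azuma's inequality bounds the mean of the maximum uniformly in $t$, and $\mathbf E[B_i(t)]=O(i)$. ∎

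### B. The Work-Conserving Policy on Unequal Links

Under $\mathsf W$, a large backlog can grow as it moves from one node to the next. We will show that the relevant factor at hop $i$ is

$$g_i=1+\frac{\rho_i\,(1-\rho_{i-1}/\rho_{i+1})}{1-\rho_{i-1}-\rho_i}. \tag{7}$$

**Theorem 5.** Let $f_1,f_2,\ldots\in(0,1)$ have period $P$, with $\rho_{i-1}+\rho_i<1$ and $g_i>0$ for all $i$. Suppose that

$$\gamma=\frac1P\sum_{i=2}^{P+1}\log g_i>0 .$$

Then, under $\mathsf W$:

* (a) $\displaystyle\limsup_{n\to\infty}\frac1n\log D_n\ge\gamma$.
* (b) There is a constant $C$ such that, for every $n$, the steady state satisfies $\mathbf E[\exp(Ce^{-\gamma n}Q_n)]=\infty$.

*Proof.* We plant a burst at the PU and follow it downstream. Let $G_i=\prod_{j<i}g_j$, which is within constant factors of $e^{\gamma i}$. Fix $\beta\in(0,\gamma/4)$. For a small $\epsilon$ and a large integer $K$, put

$$\epsilon_i=\epsilon e^{-\beta i},\qquad k_i=KG_i\ge1 .$$

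The constants below, including the choice of $\epsilon$, do not depend on $n$ or $K$.

*Step 1: a maximal inequality.* Suppose that a process $V$ changes by at most $1$ per slot. For $k\ge1$ and $0<u\le1$,

$$\mathbf P\big[\exists t:|V(t)|\ge u(k+t)\big]\le\frac{16}{u^2}\sum_{s\ge0}\frac{\mathbf E|V(s)|}{(k+s)^2}. \tag{8}$$

Indeed, suppose the event occurs at $t$. For every integer $s\in[t,t+u(k+t)/2]$, we have $|V(s)|\ge u(k+t)/2$ and $k+s\le2(k+t)$. Hence $\sum_s|V(s)|/(k+s)^2\ge u^2/16$, and (8) follows from Markov's inequality.

*Step 2: a good event.* Let $Q$ be a stationary system. Let $\Omega$ be the event that $|V(t)|\le\epsilon_i(k_i+t)$ for all $i\le n$, all $t\ge0$, and each of the processes

$$B_i,\qquad M_0,\qquad \sum_{s<t}(\xi_i(s)-f_i),\qquad \sum_{s<t}(\xi_j(s)-f_j)X_{i-1}(s)\quad(j\ge1,\ |j-i|\le1).$$

The martingales in this list satisfy $\mathbf E|V(s)|\le\sqrt s$. By (8),

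$$\mathbf P[\Omega^c]\le C\epsilon^{-2}\sum_{i\le n}e^{2\beta i}\big(D_i/k_i+k_i^{-1/2}\big). \tag{9}$$

Conservation of packets gives $N_{i-1}(t)=N_0(t)+B_{i-1}(0)-B_{i-1}(t)$, with $B_0=0$. So, on $\Omega$,

$$N_{i-1}(t)=\lambda t+O(\epsilon_i(k_i+t)),\qquad\sum_{s<t}X_{i-1}(s)=\rho_{i-1}t+O(\epsilon_i(k_i+t)). \tag{10}$$

*Step 3: the burst.* Let $p_K=\mathbf P[Q_1\ge K]$. Considering $K$ consecutive slots, each with an arrival and an outage, shows that $p_K\ge(\lambda(1-f_1))^K$.

Start a second system $\tilde Q$ from an independent sample of the stationary law conditioned on $Q_1\ge K$. Drive it with the same arrivals and outages as $Q$. At every time, its law is at most $1/p_K$ times the stationary law. Put $s_0=0$ and

$$s_i=\min\{t\ge s_{i-1}:\tilde Q_i(t)=0\},\qquad K_i=\tilde Q_i(s_{i-1}).$$

Suppose that the two systems agree at all nodes $j<i$ from time $s_{i-1}$ on, and that $K_i\ge Q_i(s_{i-1})$. Node $i$ then undergoes the same nondecreasing update in both systems. Both copies are therefore empty at $s_i$ and agree afterward. Thus the traffic behind the burst is exactly that of the stationary system.

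During $[s_{i-1},s_i)$ we have $\tilde X_i=1-X_{i-1}$ and $\tilde X_{i+1}\le X_{i-1}$. Let $d_i=f_i(1-\rho_{i-1}-\rho_i)$, and note that

$$f_i(1-\rho_{i-1})-\lambda=d_i,\qquad f_i(1-\rho_{i-1})-f_{i+1}\rho_{i-1}=g_id_i .$$

On $\Omega$, (10) therefore gives, for $s_{i-1}\le t\le s_i$,

$$\tilde Q_i(t)=K_i-d_i(t-s_{i-1})+O(\epsilon_i(k_i+t)), \tag{11}$$

$$\tilde Q_{i+1}(t)\ge g_id_i(t-s_{i-1})-O(\epsilon_i(k_i+t)). \tag{12}$$

For small $\epsilon$, (11) forces $s_i<\infty$.

*Step 4: growth.* We prove by induction on $i\le n$ that, on $\Omega$,

$$K_j\ge Q_j(s_{j-1})\quad(j\le i),\qquad K_{j+1}\ge(1-\sqrt{\epsilon_j})\,g_jK_j\quad(j<i).$$

For $i=1$, we have $K_1\ge K\ge Q_1(0)$. Assume the statement for some $i<n$. Choose $\epsilon$ so that $\prod_j(1-\sqrt{\epsilon_j})\ge1/2$. Then

$$k_j\le2K_j,\qquad K_j\le2K_iG_j/G_i\qquad(j\le i).$$

Since $\gamma>0$, this gives $\sum_{j\le i}K_j=O(K_i)$. Sum (11) at the times $s_1,\dots,s_i$ to obtain

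$$s_i\le CK_i+Cs_i\sum_j\epsilon_j .$$

For small $\epsilon$, it follows that $s_i=O(K_i)$. Now (11) and (12) at $t=s_i$ give

$$K_{i+1}\ge g_iK_i-O(\epsilon_iK_i)\ge(1-\sqrt{\epsilon_i})\,g_iK_i .$$

Hence $k_{i+1}+s_i=O(K_{i+1})$, and

$$Q_{i+1}(s_i)\le\epsilon_{i+1}(k_{i+1}+s_i)\le K_{i+1}.$$

This completes the induction.

*Step 5: return to the steady state.* By Step 4, there is a constant $c\in(0,1)$ such that $\tilde Q_n(s_{n-1})\ge2c(k_n+s_{n-1})$ on $\Omega$. Apply (8) to $V=(\tilde Q_n-ck_n)^+$. Whenever $\mathbf P[\Omega]\ge1/2$, we obtain

$$\mathbf E\big[(Q_n-cKG_n)^+\big]\ge c^2p_KKG_n/64. \tag{13}$$

Suppose that (a) fails. Choose $\beta$ so small that $D_i=O(e^{(\gamma-3\beta)i})$. By (9), a single large $K$ then gives $\mathbf P[\Omega]\ge1/2$ for all $n$. Now (13) shows that $D_n$ is at least a constant times $e^{\gamma n}$, a contradiction.

For (b), take $\beta=\gamma/8$ and fix $n$. By Theorem 2 and (9), inequality (13) holds for all large $K$. If $\mathbf E[e^{uQ_n}]<\infty$ for some $u>0$, the left side of (13) is $O(e^{-ucKG_n})$. Letting $K\to\infty$ gives $ucG_n\le-\log(\lambda(1-f_1))$, which proves (b). ∎

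The hypothesis of Theorem 5 requires neither heavy traffic nor very unequal links.

**Proposition 6.** Let $f\in(0,1)$, $0<\lambda<f/2$ and $\zeta>0$. There is a periodic sequence with $|f_i-f|<\zeta$ for all $i$ that satisfies the hypotheses of Theorem 5.

*Proof.* Take a small disc near $(\lambda/f,\lambda/f)$ whose closure lies in $\{x>y>\lambda,\ x+y<1\}$. Let $(x_j,y_j)$ run counterclockwise, periodically, through $J$ equally spaced points of its boundary. Set $\rho_{2j-1}=x_j$, $\rho_{2j}=y_j$ and $f_i=\lambda/\rho_i$. If the disc is close enough to $(\lambda/f,\lambda/f)$, then $|f_i-f|<\zeta$.

By (7), $g_i=1+O(1/J)$ for $i\ge2$. As $J\to\infty$, the sum of $\log g_i$ over one period tends to

$$\oint\frac{(y/x)\,dx+(x/y)\,dy}{1-x-y}=\iint\frac{x-y}{xy\,(1-x-y)^2}\,dx\,dy>0,$$

by Green's theorem. Also $g_1=1/(1-\rho_1)>0$. Any sufficiently large $J$ works. ∎

### C. The Work-Conserving Policy on Identical Links

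For identical links, $g_i=1$ for $i\ge2$, and a different mechanism takes over. Outages merge neighboring bursts, while only the PU can create new ones.

**Theorem 7.** Let $f_i=f\in(0,1)$ for all $i$, and let $0<\lambda<f/2$. Under $\mathsf W$, there are positive constants $c$ and $C$, depending only on $f$ and $\lambda$, such that for all $n\ge2$,

$$c\,\frac{n^{3/2}}{\log n}\le D_n\le Cn^3\log n .$$

*Proof.* Here $\mathsf W=\mathsf R(f/2)$, so the upper bound is Theorem 3 with $\theta=0$.

For the lower bound, we consider one slot in steady state. We control local Dirichlet forms by entropy production, an idea from hydrodynamic limits [17].

*Step 1: waves.* For each transmitting node $i$, call the pair $\{i,i+1\}$ a *wave*, with *load* $Q_i+Q_{i+1}$. Here $Q_{n+1}=0$. Let $Y\in\mathbb Z_+^{n+1}$ be the state after the transmissions and before the arrival, with any delivered packet kept at node $n+1$. The waves are disjoint, have the same positive loads in $Q$ and in $Y$, and cover the supports of both.

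A *block* of a vector $y$ is a maximal run of positive entries. Let $w(y)$ be the sum of $\lceil\text{length}/2\rceil$ over the blocks. This is the least number of adjacent pairs that cover the support of $y$.

In each block of $Q$, the first, third, and subsequent odd-numbered nodes transmit. So there are $w(Q)$ waves, and $\mathbf E[w(Q)]=n\rho$, where $\rho=\lambda/f$. Since these waves cover $Y$, we have $\Delta=w(Q)-w(Y)\ge0$.

The next state $Q'$ has the law of $Q$ and satisfies $w(Q')\le w(Y)+1$. Together with two bits, it determines $Y$. Therefore

$$\mathbf E[\Delta]\le1,\qquad H(Y)\le H(Q)+2\log2. \tag{14}$$

Here $H$ denotes entropy, which is finite because the mean backlog is finite.

*Step 2: a global entropy bound.* Let $\sigma_i\in\{\text{idle},\text{failure},\text{success}\}$ be the outcome at node $i$. Let $|\sigma|$ count the non-idle entries, and put

$$p(\sigma)=f^{\#\text{successes}}(1-f)^{\#\text{failures}}.$$

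The pairs $(Q,\sigma)$ and $(Y,\sigma)$ determine each other. Call $\sigma$ *compatible* with $y$ if some state leads to $y$ with outcome $\sigma$. With $z=1/n$, define a probability law on the compatible outcomes by

$$\Lambda(\sigma\mid y)=p(\sigma)\,z^{|\sigma|-w(y)}/\Xi(y),$$

where $\Xi(y)$ is the normalizing constant.

We claim that $\Xi(y)\le e$. Each wave meets exactly one block of $y$. A wave that overhangs a block on the left must have succeeded, and one that overhangs on the right must have failed. There are two cases.

* An odd block is covered with exactly one overhang. Its total weight is at most $f+(1-f)=1$.
* An even block is covered with no overhang, or with two overhangs and one extra wave. Its total weight is at most $1+z$.

Hence $\Xi(y)\le(1+z)^n\le e$.

We have $-\mathbf E[\log p(\sigma)]=H(\sigma\mid Q)$ and $H(\sigma\mid Q)-H(\sigma\mid Y)=H(Y)-H(Q)$. So (14) gives

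$$\mathcal K:=\mathbf E\log\frac{\mathbf P(\sigma\mid Y)}{\Lambda(\sigma\mid Y)}=H(Y)-H(Q)+\mathbf E[\Delta]\log n+\mathbf E\log\Xi(Y)\le\log n+3. \tag{15}$$

*Step 3: localization.* Fix $\ell\ge4$. A window $I=\{j+1,\dots,j+\ell\}\subseteq\{1,\dots,n\}$ is *closed* if $X_j=X_{j+\ell}=0$. Put

$$\phi_I(q)=\sqrt{\mathbf P[Q_I=q,\ I\text{ closed}]}.$$

Given $Y$, the law $\Lambda$ is proportional to a product of factors, each involving only $(\sigma_{i-1},\sigma_i,Y_i)$. Fix a residue class modulo $\ell$, and condition also on $\sigma_j$ for all $j$ in that class. Under $\Lambda$, the outcomes in the windows between these nodes are then independent. The law in $I$ depends only on $(Y_I,\sigma_j,\sigma_{j+\ell})$. For a closed window, it is proportional to $p(\sigma_I)z^{|\sigma_I|}$ on the local outcomes compatible with $Y_I$.

Let $\mathcal K_I$ be the relative entropy of the true law of $\sigma_I$, given $Y_I=y$ and that $I$ is closed, with respect to this local law, summed over $y$ with weights $\mathbf P[Y_I=y,\ I\text{ closed}]$. The chain rule, superadditivity of relative entropy with respect to a product law, and convexity give $\sum_I\mathcal K_I\le\mathcal K$ within each residue class. Over all windows of length $\ell$,

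$$\sum_I\mathcal K_I\le\ell\,\mathcal K. \tag{16}$$

Relative entropy dominates the sum of squared differences of square roots. Hence there is a function $h_I$ such that

$$\mathcal K_I\ge\sum_{q,\sigma_I}p(\sigma_I)\Big(\phi_I(q)-z^{|\sigma_I|/2}\,h_I\big(y(q,\sigma_I)\big)\Big)^2. \tag{17}$$

The sum runs over the configurations and outcomes of a closed window, and $y(q,\sigma_I)$ is the resulting configuration.

*Step 4: a Poincaré inequality.* Consider an $a\times b$ grid with $a,b\le J$, where $J\ge2$. For a function $\phi$ on the grid, let $\mathcal E(\phi)$ be the sum of its squared differences along edges. For any vertex $o$,

$$\sum_x\phi(x)^2\le CJ^2\log J\,\big(\phi(o)^2+\mathcal E(\phi)\big). \tag{18}$$

To see this, expand $\phi$ in the orthonormal cosine eigenfunctions of the grid Laplacian. The eigenfunction with index $(u,v)$ has square at most $4/(ab)$ and eigenvalue at least $4(u^2+v^2)/J^2$. If $\bar\phi$ is the mean of $\phi$, then $\sum_x(\phi(x)-\bar\phi)^2\le J^2\mathcal E(\phi)$. The Cauchy–Schwarz inequality gives

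$$ab\,(\phi(o)-\bar\phi)^2\le J^2\mathcal E(\phi)\sum_{\substack{0\le u,v<J\\(u,v)\ne(0,0)}}\frac1{u^2+v^2}\le CJ^2\log J\;\mathcal E(\phi).$$

These two bounds imply (18).

*Step 5: pairs of waves.* Let $\Gamma_{k,k'}$ be the set of configurations of a closed window that have exactly two waves, as follows. The front wave has load $k'$ and occupies the last two nodes. The rear wave has load $k$ and transmits from one of the first $\ell-3$ nodes.

The rear wave has $(\ell-3)k$ possible states, and the front wave has $k'$. Successive successes order the states of each wave linearly. So $\Gamma_{k,k'}$ is an $(\ell-3)k\times k'$ grid.

Consider a grid edge $q\to q^+$. A single success leads from $q$ to $q^+$, and two failures lead from $q^+$ to $q^+$. Both outcomes have $|\sigma_I|=2$, so the corresponding terms of (17) compare $\phi_I(q)$ and $\phi_I(q^+)$ with the same number. Each term serves at most two edges. Since $0<f<1$,

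$$\sum_{k,k'}\mathcal E\big(\phi_I|_{\Gamma_{k,k'}}\big)\le C\mathcal K_I. \tag{19}$$

Let $o_{k,k'}$ be the grid vertex whose last four entries are $(1,k-1,k',0)$. With probability $f(1-f)$, these entries become $(0,k,k',0)$, which one pair covers. Simultaneous events of this kind involve disjoint pairs of waves, so their number is at most $\Delta$. By (14),

$$\sum_I\sum_{k,k'}\phi_I(o_{k,k'})^2\le\frac1{f(1-f)}. \tag{20}$$

Combining (15), (16) and (18)–(20), we get, for every integer $L\ge2$,

$$\sum_I\mathbf P\Big[I\text{ closed},\ Q_I\in\bigcup_{k,k'\le L}\Gamma_{k,k'}\Big]\le C_\ell\,L^2\log L\,\log n. \tag{21}$$

*Step 6: counting.* Put $\ell_0=\lceil4/\rho\rceil$ and $L=\lceil8\mathbf E[B_n]/(\rho n)\rceil\ge8$. Count the pairs of consecutive waves whose transmitters $i<i'$ satisfy $i'<n$ and $i'-i\le\ell_0$, and whose loads are at most $L$. Their number is at least

$$w(Q)-2-n/\ell_0-2B_n/L,$$

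which has mean at least $\rho n/2-2$.

Each such pair gives a closed window $\{i,\dots,i'+1\}$ counted in (21), with $4\le\ell\le\ell_0+2$. Therefore $n\le CL^2\log L\,\log n$ for large $n$. This forces $L\ge c\sqrt n/\log n$. Finally, $\lambda D_n\ge\rho n(L-1)/8$, and $D_n\ge n$ covers the remaining values of $n$. ∎

## V. Numerical Examples

The following values are evaluations of formulas, not simulation results.

First let every $f_i=1$ and $\lambda<1/2$. Under $\mathsf W$, the map from the transmission sequence of one node to that of the next is one step of the box-ball system [18], with the queue as the carrier. This queueing interpretation, and the invariance of Bernoulli sequences under the map, are known [19]. Each SU queue is a birth–death chain with mean $\lambda/(1-2\lambda)$, so

$$D_n=1+\frac{n-1}{1-2\lambda}.$$

Theorem 7 shows that any fixed positive outage probability destroys this linear law.

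Next let $\lambda=0.009$, and let the link qualities repeat the pattern $(0.045,\,0.9,\,0.015,\,0.45)$. For $n\ge4$, the load is $\lambda/\lambda^*=0.62$. The table lists the factors (7) and the access probabilities of $\mathsf R(0.012)$ over one period.

| $i$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\rho_i$ | 0.01 | 0.6 | 0.02 | 0.2 |
| $g_i$ | 239/237 | 23/13 | 17/19 | 29/39 |
| $b_i$ | 1/55 | 30/37 | 2/15 | 20/73 |

The product of the $g_i$ is about $1.187$. By Theorem 5, the delay under $\mathsf W$ exceeds $1.18^{n/4}$ for infinitely many $n$. By Theorem 3, the delay under $\mathsf R(0.012)$ is $O(n)$, although some relays decline 54 of every 55 free slots on average.

## VI. Conclusion

On a chain of cognitive relays, work-conserving and randomized cooperation sustain the same throughput but have delays of different orders. The work-conserving delay is superlinear on identical lossy links, and it can be exponential, for infinitely many route lengths, on nearly identical ones. A suitably tuned version of the randomization in [1] contracts backlogs from hop to hop and attains linear delay.

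Two questions remain open. For identical links, we have not determined the exponent between $3/2$ and $3$. For unequal links, the tail statement in Theorem 5 holds for every $n$, but the exponential lower bound on the mean is proved only along a subsequence.

## References

[1] M. Ashour, A. A. El-Sherif, T. ElBatt, and A. Mohamed, "Cooperative access in cognitive radio networks: Stable throughput and delay tradeoffs," arXiv:1309.1200.

[2] M. Ashour, A. A. El-Sherif, T. ElBatt, and A. Mohamed, "Cognitive radio networks with probabilistic relaying: Stable throughput and delay tradeoffs," arXiv:1404.6112.

[3] O. Simeone, Y. Bar-Ness, and U. Spagnolini, "Stable throughput of cognitive radios with and without relaying capability," *IEEE Trans. Commun.*, 2007.

[4] A. K. Sadek, K. J. R. Liu, and A. Ephremides, "Cognitive multiple access via cooperation: Protocol design and performance analysis," *IEEE Trans. Inf. Theory*, 2007.

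[5] B. Rong and A. Ephremides, "Cooperative access in wireless networks: Stable throughput and delay," *IEEE Trans. Inf. Theory*, 2012.

[6] L. Bui, R. Srikant, and A. L. Stolyar, "Novel architectures and algorithms for delay reduction in back-pressure scheduling and routing," *Proc. IEEE INFOCOM*, 2009.

[7] A. L. Stolyar, "Large number of queues in tandem: Scaling properties under back-pressure algorithm," arXiv:1002.3940.

[8] A. Burchard, J. Liebeherr, and F. Ciucu, "On superlinear scaling of network delays," *IEEE/ACM Trans. Netw.*, 2011.

[9] S. H. Lu and P. R. Kumar, "Distributed scheduling based on due dates and buffer priorities," *IEEE Trans. Autom. Control*, 1991.

[10] A. N. Rybko and A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Probl. Inf. Transm.*, 1992.

[11] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu, and J. Kleinberg, "Universal-stability results and performance bounds for greedy contention-resolution protocols," *J. ACM*, 2001.

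[12] X. Wu and R. Srikant, "Regulated maximal matching: A distributed scheduling algorithm for multi-hop wireless networks with node-exclusive spectrum sharing," *Proc. IEEE CDC*, 2005.

[13] N. S. Walton, "Store-Forward and its implications for proportional scheduling," arXiv:1409.5327.

[14] Q. Li and R. Negi, "Scheduling in multi-hop wireless networks with priorities," arXiv:0901.2922.

[15] K. Stamatiou, D. Chiarotto, F. Librino, and M. Zorzi, "Performance analysis of an opportunistic relay selection protocol for multi-hop networks," arXiv:1206.0643.

[16] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, 1991.

[17] M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan, "Nonlinear diffusion limit for a system with nearest neighbor interactions," *Commun. Math. Phys.*, 1988.

[18] D. Takahashi and J. Satsuma, "A soliton cellular automaton," *J. Phys. Soc. Japan*, 1990.

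[19] P. A. Ferrari, C. Nguyen, L. T. Rolla, and M. Wang, "Soliton decomposition of the box-ball system," *Forum Math. Sigma*, 2021.
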